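\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Err}{\mathtt{TestErr}}
\newcommand{\Dis}{\mathtt{Dis}}
\newcommand{\CACE}{\mathrm{CACE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Assessing Individual Models via Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{jiang22} proved that if the ensemble of a stochastic learning algorithm is calibrated, then its test error equals its disagreement rate \emph{on average over runs}. We prove optimal guarantees for \emph{individual} runs under the same hypothesis. First, the disagreement of one pair of models estimates the test error of either member if and only if the disagreement rate has small variance, a condition that involves no labels. Second, from $m$ runs and $N$ unlabeled points we build a confidence interval for the test error of one run that is valid for every calibrated algorithm. Its length is minimax optimal up to a constant for $m\le N^{2/3}/\log N$, and up to $\sqrt{\log N}$ in general. For weakly correlated predictions, the optimal length in that range has order $1/m+(mN)^{-1/4}$. The results extend to approximate calibration and do not depend on the number of classes.
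\end{abstract}

\section{Introduction}

Train a network twice, and record how often the two copies label an unlabeled test point differently. \citet{nakkiran20} found that this rate is close to the test error when the copies use disjoint training sets, and \citet{jiang22} found the same when only the random seed changes. The main theorem of the latter paper offers an explanation. If the ensemble of all runs is calibrated, then the expected disagreement equals the expected test error, an identity called the \emph{Generalization Disagreement Equality} (GDE). In general, the two expectations differ by at most the class-aggregated calibration error (CACE).

That theorem concerns an average over infinitely many runs, whereas the experiments use one pair and a practitioner deploys one model. \citet{jiang22} point out this gap and leave it open. The equality can indeed fail for individual runs. On a balanced binary task, let the algorithm return the true labeling or its negation with equal probability. The ensemble is perfectly calibrated and both expectations are $1/2$, yet every model has error $0$ or $1$. When does disagreement reveal the error of the model we actually trained, and how many runs does it take to be sure?

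We answer both questions without adding a hypothesis. The deviation of a run from the GDE is controlled by the covariance of the predictions across runs, and this covariance can be bounded from the disagreement rates themselves. Our contributions are the following.

\begin{enumerate}
\item We bound the error of the single-pair estimate from both sides (Theorem~\ref{thm:pair}). If the disagreement rate has mean $\epsilon$ and standard deviation $\sigma$, then calibration implies
\[
\sigma^2/2\;\le\;\E\big(\Err(h)-\Dis(h,h')\big)^2\;\le\;\sigma^2+\epsilon\sigma .
\]
Both bounds are sharp. We also halve the CACE bound of \citet{jiang22}.

\item We construct a label-free confidence interval for the test error of one run (Theorem~\ref{thm:upper}, our main result). It is valid whenever $\CACE\le\gamma$, for a given tolerance $\gamma$. With $m$ runs and $N$ unlabeled points, where $m\le N^{2/3}/\log N$, its expected length is at most of order
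\[
\gamma+\sqrt{\epsilon\lambda}+\Big(\frac{\epsilon^2\tau^2}{m}\Big)^{1/4}+\Big(\frac{\epsilon^3}{mN}\Big)^{1/4}+\frac1m .
\]
Here $\lambda\le\tau\le\sigma$ are the operator and Hilbert--Schmidt norms of the prediction covariance. The procedure does not need to know $\epsilon$, $\tau$ or $\lambda$.

\item We prove that each term is necessary for every valid procedure, even one that sees all the predictions (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related Works}

\paragraph{Disagreement and calibration.}
\citet{kirsch22} shorten the proof of the GDE by writing CACE as a distance between two laws, and stress that checking calibration takes labels. \citet{chen23} derive the GDE from a bias--variance decomposition of one-hot predictions. We use both viewpoints. Expected disagreement has also been computed in random features models \citep{lee23}, bounded for several training procedures \citep{eaton26}, and compared with excess risk \citep{nikolaou26}. These results describe averages over runs.

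\paragraph{Variation between runs.}
The closest earlier statement is Corollary B.1.1 of \citet{jiang22}. It assumes the GDE and that $\Dis(h,h')\le a(\Err(h)+\Err(h'))$ for all pairs, and concludes that $\sigma^2\le2a^2\Var(\Err)+(4a^2-1)\epsilon^2$. Both $a$ and $\Var(\Err)$ depend on the labels. Our bounds go in the other direction, from observable quantities to the test error. \citet{jordan24} observes that trained networks make nearly independent errors. He uses calibration to explain the variance caused by a finite test set, and estimates $\Var(\Err)$ with labels.

\paragraph{Guarantees for one model.}
\citet{chen21} estimate the accuracy of a given model with self-trained ensembles, under conditions on how the ensemble behaves where that model is right and where it is wrong. \citet{rosenfeld23} and \citet{bazinet26} obtain upper bounds by adding a disagreement term to a bound computed from labeled data. We know of no earlier label-free interval for one run that assumes only calibration, and of no lower bound on the length of such an interval.

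\paragraph{Techniques.}
The link between concentration of overlaps and decay of correlations is familiar from spin glasses \citep{talagrand11}. Fourth roots arise as the price of uniformly valid confidence sets in \citet{li89}, and our lower bound uses the second moment method for spiked models \citep[see][]{perry18}. Our interval uses the $\ell_\infty\to\ell_1$ norm, which tolerates sparse matrices better than the spectral norm \citep{guedon16}. We bound its mean by the argument of \citet{rudelson07}. The main new ingredient is a lower-tail bound for this norm on Gram matrices (Lemma~\ref{lem:tail}).

\section{One Pair Suffices Exactly When Disagreement Concentrates}

\paragraph{Notations.}
An \emph{instance} consists of a test distribution $\mathscr D$ on $\mathcal X\times[K]$, with $K\ge2$, and the law $\mathscr H$ of the classifier returned by a stochastic algorithm. We take $\mathcal X$ to be an infinite standard Borel space and $h(x)$ to be jointly measurable. Runs $h,h',\ldots\sim\mathscr H$ are independent of each other and of all test points. For $(X,Y)\sim\mathscr D$, let $\Err(h)=\Pr(h(X)\ne Y)$ and $\Dis(h,h')=\Pr(h(X)\ne h'(X))$. Put
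\[
\epsilon=\E\,\Dis(h,h'),\qquad \sigma^2=\Var\Dis(h,h'),\qquad g=\E\,\Err(h)-\epsilon .
\]
The GDE says that $g=0$. The \emph{ensemble} is $\tilde h_k(x)=\Pr_h(h(x)=k)$. Logarithms are natural.

\begin{definition}[\citealp{jiang22}]
Define measures on $[0,1]$ by
\[
\mu(B)=\sum_k\Pr\big(Y=k,\ \tilde h_k(X)\in B\big),\qquad
\nu(B)=\sum_k\E\big[\tilde h_k(X)\,\mathbf 1\{\tilde h_k(X)\in B\}\big].
\]
Then $\CACE=|\mu-\nu|([0,1])$. We call the instance \textbf{calibrated} if $\CACE=0$.
\end{definition}

Class-wise calibration, $\Pr(Y=k\mid\tilde h_k(X))=\tilde h_k(X)$ for all $k$, implies $\CACE=0$.

We identify $h$ with its one-hot encoding $e_{h(X)}$ and write $y=e_Y$. These are unit vectors in $L^2(\mathscr D;\mathbb R^K)$, and
\[
\Err(h)=1-\ip hy,\qquad \Dis(h,h')=1-\ip h{h'},\qquad \tilde h=\E h .
\]
Let $u=h-\tilde h$ and $r=y-\tilde h$. The \emph{prediction covariance} $\Sigma=\E[u\otimes u]$ does not depend on the labels. Its trace is $1-\|\tilde h\|^2=\epsilon$. Write $\lambda$ for its operator norm and $\tau$ for its Hilbert--Schmidt norm, so that $\lambda\le\tau\le\sqrt{\epsilon\lambda}$. For independent test points $X,X'$,
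\begin{equation}\label{eq:tau}
\tau^2=\E\ip u{u'}^2=\E_{X,X'}\sum_{k,l}\operatorname{Cov}_h\big(\mathbf 1\{h(X)=k\},\mathbf 1\{h(X')=l\}\big)^2 .
\end{equation}
Finally, let $\overline{\Dis}(h)=\E_{h'}\Dis(h,h')$. Since $\|\tilde h\|^2=1-\epsilon$ and $\ip{\tilde h}y=1-\epsilon-g$, we have
\begin{equation}\label{eq:basic}
\ip{\tilde h}r=-g,\qquad \|r\|^2=\epsilon+2g,\qquad \Err(h)-\overline{\Dis}(h)=g-\ip ur .
\end{equation}

\begin{theorem}\label{thm:pair}
Every instance satisfies $|g|\le\CACE/2$, $\ \lambda\le\tau\le\sigma$, and
\[
g^2+\sigma^2/2\;\le\;\E\big(\Err(h)-\Dis(h,h')\big)^2\;\le\;g^2+\sigma^2+(\epsilon+2g)\lambda .
\]
Moreover, $\sqrt{\Var\Err(h)}\le\sigma/\sqrt2+\sqrt{(\epsilon+2g)\lambda}$.
\end{theorem}

\begin{proof}
The measures $\mu$ and $\nu$ have mass one, and their means are $1-\epsilon-g$ and $1-\epsilon$. Hence $g=\int(q-\frac12)\,d(\nu-\mu)(q)$, which gives the first claim. Next,
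\begin{align*}
\epsilon-\Dis(h,h')&=\ip u{\tilde h}+\ip{u'}{\tilde h}+\ip u{u'},\\
\Err(h)-\Dis(h,h')&=g-\ip ur+\ip{u'}{\tilde h}+\ip u{u'} .
\end{align*}
In each line the three inner products are centered and uncorrelated, because $u$ and $u'$ are independent and centered. With $v=\ip{\tilde h}{\Sigma\tilde h}$, we get
\begin{equation}\label{eq:exact}
\sigma^2=2v+\tau^2,\qquad
\E\big(\Err(h)-\Dis(h,h')\big)^2=g^2+\ip r{\Sigma r}+v+\tau^2 .
\end{equation}
Thus $\tau\le\sigma$ and $\sigma^2/2\le v+\tau^2\le\sigma^2$. Also $0\le\ip r{\Sigma r}\le(\epsilon+2g)\lambda$ by \eqref{eq:basic}. The last claim follows from $\Err(h)-\E\,\Err(h)=-\ip u{\tilde h}-\ip ur$.
\end{proof}

The first claim contains Theorems 4.1 and 4.2 of \citet{jiang22}. Its factor $1/2$ is attained by a fixed classifier that is always wrong. Appendix~\ref{app:family} shows that the two-sided bound is sharp as well. Since $v\le\lambda\le\tau$, \eqref{eq:exact} also gives $\tau^2\le\sigma^2\le2\tau+\tau^2$, and hence the following equivalence.

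\begin{corollary}
For a sequence of instances with $\CACE\to0$, the following are equivalent: (i) $\Err(h)-\Dis(h,h')\to0$ in probability; (ii) $\sigma\to0$; (iii) $\tau\to0$.
\end{corollary}

By \eqref{eq:tau}, condition (iii) says that the predictions at two typical points are nearly independent across runs. This is the analogue for predictions of the independence that \citet{jordan24} observed for errors.

With unlimited runs and unlabeled data, disagreement is the best estimator in the worst case, including the constant. We prove this in Appendix~\ref{app:family}.

\begin{proposition}\label{prop:point}
Every calibrated instance satisfies $\E(\Err(h)-\overline{\Dis}(h))^2\le\epsilon\lambda$. Conversely, fix $0<\lambda\le\epsilon\le1/2$. Any estimator of $\Err(h)$ that depends only on $h$, $\mathscr H$ and the law of $X$ has mean squared error at least $\epsilon\lambda$ on some calibrated instance with these parameters.
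\end{proposition}

\section{Calibration Implies a Confidence Interval for One Run}

The bounds above involve unknown population quantities. Suppose now that we have only $m$ runs $h_0,\ldots,h_{m-1}$ and $N$ independent unlabeled test points $X_1,\ldots,X_N$.

\begin{definition}
A \textbf{procedure} maps the points $X_a$ and the predictions $h_i(X_a)$, possibly with independent randomness, to an interval $I$. It is \textbf{$(\gamma,\delta)$-valid} if $\Pr(\Err(h_0)\in I)\ge1-\delta$ on every instance with $\CACE\le\gamma$. The probability is over the runs, the points and the procedure.
\end{definition}

By \eqref{eq:basic}, the task is to bound $\ip ur$ without knowing the direction of $r$. There are two obvious routes. Bounding $\lambda$ by an estimate of $\sigma$ leaves a length of order $\sqrt{\epsilon\sigma}$, however large $m$ is. Using the top eigenvalue of the sample covariance leaves a length of order at least $\epsilon/\sqrt m$, since that matrix has trace about $\epsilon$ and rank below $m$. The following construction avoids both losses.

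\paragraph{The interval.}
Let $m\ge5$ and $n=\lfloor(m-1)/4\rfloor\ge m/8$. Name the runs $h_1,\ldots,h_{4n}$ as $a_i,a_i',b_i,b_i'$ for $1\le i\le n$, and write $D$ for the disagreement rate on the $N$ points. Let $\bar D$ and $V$ be the sample mean and the unbiased sample variance of $D(h_0,h_j)$ over $1\le j\le4n$. Define
\begin{equation}\label{eq:gamma}
A_{ij}=\frac{D(a_i,b_j')+D(a_i',b_j)-D(a_i,b_j)-D(a_i',b_j')}2,\qquad
\Gamma=\frac1{n^2}\max_{s,t\in\{\pm1\}^n}s^\top At .
\end{equation}
With $\beta=\delta/6$ and $\ell=\log(4/\beta)$, set
\begin{gather*}
\epsilon^+=\frac2n\sum_{i=1}^nD(a_i,a_i')+\frac1{\beta n}+\frac1{\beta N},\qquad
\Lambda=4\sqrt\Gamma+\frac{26}{\beta n}+\sqrt{\frac2{\beta N}},\\
W=\frac{\Lambda\sqrt{\epsilon^++\gamma}}\beta+\sqrt{\frac{\epsilon^+}{\beta N}}+\sqrt{\frac{\ell V}{2n}}+\frac\ell n .
\end{gather*}
The interval is $I=[\bar D-\gamma/2-W,\ \bar D+\gamma/2+W]$. It depends on the data only through pairwise disagreement rates. Its length $|I|$ is governed by
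\begin{equation}\label{eq:rate}
R=\gamma+\sqrt{\epsilon\lambda}+\Big(\frac{\epsilon^2\tau^2}m\Big)^{1/4}+\Big(\frac{\epsilon^3}{mN}\Big)^{1/4}+\frac1m+\sqrt{\frac\epsilon N}+\frac1N .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $m\ge5$, $N\ge2$, $\gamma\in[0,1]$ and $\delta\in(0,1)$. The interval $I$ is $(\gamma,\delta)$-valid. On every instance,
\[
\E|I|\le C_\delta\Big(R+\sqrt{\epsilon\log N/N}\Big),
\]
where $C_\delta$ depends only on $\delta$. If $m\le N^{2/3}/\log N$, then the logarithmic term and the last two terms of $R$ can be omitted.
\end{theorem}

The theorem remains true if $\Gamma$ is replaced by any number in $[\Gamma,2\Gamma]$. Such a number can be computed in polynomial time by semidefinite programming \citep{alon06}. The proof uses calibration only through $|g|\le\gamma/2$. It therefore turns any guarantee of the GDE in expectation into a guarantee for one run.

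The main step is the following lemma, proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Let $z,z_1,\ldots,z_n,z_1',\ldots,z_n'$ be i.i.d.\ vectors of norm at most one in a Euclidean space. Put
\[
L=\sup_{\|w\|\le1}\E|\ip zw|,\qquad F=\max_{s,t\in\{\pm1\}^n}\sum_{i,j}s_it_j\ip{z_i}{z_j'} .
\]
Then $\E F\ge n^2L^2$, and if $nL>2$ then $\Var F\le6(\E F)^2/(nL-2)$. Consequently, for $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
L\le\frac{2\sqrt F}n+\frac{13}{\beta n}.
\]
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:upper}]
The matrix $A$ holds the empirical inner products between the vectors $z_i=(a_i-a_i')/\sqrt2$ and $z_j'=(b_j-b_j')/\sqrt2$. Lemma~\ref{lem:tail} therefore bounds the mean absolute fluctuation of a run in every direction by order $\sqrt\Gamma+1/n$. This includes the unknown direction $r$, and calibration gives $\|r\|^2\le\epsilon+\gamma$. Validity follows from \eqref{eq:basic}. For the length, symmetrization shows that $\E\Gamma$ is at most of order $\lambda+\tau/\sqrt n$, once $\lambda$ is increased by $\log N/N$ and $\tau^2$ by $\epsilon/N$ to account for sampling the points. The full proof is in Appendix~\ref{app:upper}.
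\end{proof}

\textbf{Intuition.} Suppose that some runs are noticeably better than others. The better runs all lean toward the true labels, so they lean toward each other, and the same holds for the worse runs. This leaves a block pattern in the matrix of disagreements. We cannot tell which block is the good one, but we can detect that blocks exist, and the maximum in \eqref{eq:gamma} searches for them.

The quantity $L^2$ is the $L^\infty\to L^1$ norm of the kernel $\ip z{z'}$. The lemma bounds it by a constant times its sample version, plus order $1/n^2$. For a general bounded kernel the additive term must have order at least $1/n$, since the sample may miss a set of rows of that mass. The gain for Gram matrices is what produces $1/m$ in \eqref{eq:rate} in place of $1/\sqrt m$.

\section{No Valid Interval Is Much Shorter}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m,N\ge1$, $\gamma\in[0,1]$, $\delta\le1/10$, $\epsilon\le1$ and $0<\lambda\le\tau\le\sqrt{\epsilon\lambda}$. For every $(\gamma,\delta)$-valid procedure, there is a class-wise calibrated instance with $\tr\Sigma\le\epsilon$, $\|\Sigma\|_{\rm HS}\le\tau$ and $\|\Sigma\|\le\lambda$ on which $\E|I|\ge cR$.
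\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $R$ increases with $\epsilon$, $\tau$ and $\lambda$, the two theorems determine the minimax length on all these classes at once. For fixed $\delta$, they match up to a constant when $m\le N^{2/3}/\log N$, and up to order $\sqrt{\log N}$ always.

\textbf{Intuition.} For binary labels, the predictions form an $m\times N$ matrix of signs. A random matrix of this size can hide a rank-one bias of order $(mN)^{-1/4}$ per entry. If that bias points toward the labels, it moves the error of each run by the same amount. A valid interval has to allow for this even when no bias is present.

\paragraph{How many runs are needed?}
Take $\gamma=0$, let $\epsilon$ be a constant, and let $\tau$ be negligible, so that one pair already gives an accurate estimate. A valid interval of length $\Delta$ requires
\[
m\gtrsim\Delta^{-1},\qquad N\gtrsim\Delta^{-2},\qquad mN\gtrsim\Delta^{-4}.
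\]
These conditions also suffice, with $N/\log N$ in place of $N$ in the second. Thus two runs can be accurate, but no bounded number of runs can certify arbitrarily high accuracy.

\paragraph{Caveats.}
Like the theorem they strengthen, our results assume a bound on the calibration error, and they do not explain why SGD is calibrated or why its $\sigma$ is small. Coverage is over the draw of $h_0$, so it does not apply directly to a seed selected after inspection. We have not optimized the constants or their dependence on $\delta$, and the explicit interval is too conservative for the handful of runs common in practice. A factor of at most $\sqrt{\log N}$ separates our bounds when $m>N^{2/3}/\log N$.

\section{Conclusion}

Calibration was known to equate test error and disagreement on average. We have shown that, under calibration, disagreement rates also bound how far an individual run can be from this equality, and we have determined how many runs and unlabeled points such a bound requires. It remains to find constants small enough for practical use, and to understand why trained networks have such weakly correlated predictions.

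\appendix

\section{Appendix: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first prove Lemma~\ref{lem:tail} and an upper bound on $\E F$. We then control the effect of sampling the test points, and finally prove validity and the length bound.

\subsection{Standard inequalities}

In this appendix, $\xi_1,\xi_2,\ldots$ are independent uniform signs.

\begin{itemize}
\item[(I1)] \emph{Efron--Stein} \citep[Theorem 3.1]{blm13}. If $F$ is a bounded function of independent variables and $F_i$ does not depend on the $i$th one, then $\Var F\le\sum_i\E(F-F_i)^2$.

\item[(I2)] \emph{Symmetrization and contraction} \citep[Chapters 4 and 6]{lt91}. For bounded i.i.d.\ vectors $z,z_1,\ldots,z_n$ and a bounded set $\mathcal W$,
\[
\E\sup_{w\in\mathcal W}\sum_i|\ip{z_i}w|\le n\sup_{w\in\mathcal W}\E|\ip zw|+2\,\E\sup_{w\in\mathcal W}\sum_i\xi_i\ip{z_i}w .
\]

\item[(I3)] \emph{Matrix Khintchine} \citep[see][Section 7]{mackey14}. For symmetric matrices $T_a$ and an integer $p\ge1$, we have $\E\tr(\sum_a\xi_aT_a)^{2p}\le(2p)^p\tr(\sum_aT_a^2)^p$.

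\item[(I4)] \emph{Empirical Bernstein} \citep[Theorem 4, applied to both tails]{maurer09}. Take $k\ge2$ i.i.d.\ variables in $[0,1]$ with unbiased sample variance $V$, and let $\ell=\log(4/\beta)$. With probability at least $1-\beta$, their average is within $\sqrt{2V\ell/k}+7\ell/(3(k-1))$ of their mean.

\item[(I5)] If $Z\ge0$ and $\Var Z\le a\,\E Z$, then $\E Z\le2Z+a/\beta$ with probability at least $1-\beta$. Indeed, with this probability Chebyshev's inequality gives $\E Z-Z\le\sqrt{a\E Z/\beta}\le\E Z/2+a/(2\beta)$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Write $A_{ij}=\ip{z_i}{z_j'}$ and $\kappa=nL$.

\paragraph{The mean.}
For a unit vector $w$, let $s(z)=\operatorname{sign}\ip zw$. Then
\[
\E F\ge\E\sum_{i,j}s(z_i)s(z_j')A_{ij}=n^2\|\E[s(z)z]\|^2\ge n^2\big(\E|\ip zw|\big)^2 .
\]
Taking the supremum over $w$ gives $\E F\ge\kappa^2$.

\paragraph{The variance.}
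Assume $\kappa>2$. We have $F=\max_t\sum_i|(At)_i|$. Let $t^*$ be the first maximizer in a fixed order, and put $c_i=|(At^*)_i|$, so that $\sum_ic_i=F$. Let $F_i$ be the same maximum with row $i$ deleted. It does not depend on $z_i$, and $0\le F-F_i\le c_i$. Since $A$ and $A^\top$ have the same law, the columns contribute as much to (I1) as the rows. Hence
\begin{equation}\label{eq:es}
\Var F\le2\,\E\sum_ic_i^2 .
\end{equation}

Let $\rho_i=\sum_j|A_{ij}|$ and $\Delta_i=\rho_i-\E[\rho_i\mid z_i]$. Since $\|z_i\|\le1$, we have $\E[\rho_i\mid z_i]\le\kappa$. As $c_i\le\rho_i$, it follows that $c_i-\kappa\le\Delta_i$. We claim that
\begin{equation}\label{eq:ci}
c_i^2\le2\kappa c_i+\frac{\Delta_i^4}{4\kappa^2}.
\end{equation}
This is clear if $c_i\le2\kappa$. Otherwise, $c_i^2-2\kappa c_i=(c_i-\kappa)^2-\kappa^2\le\Delta_i^2-\kappa^2\le\Delta_i^4/(4\kappa^2)$.

Given $z_i$, the variable $\Delta_i$ is a sum of independent centered terms of absolute value at most one. Their total variance is at most $v_i=\sum_j\E[A_{ij}^2\mid z_i]$, and $v_i\le\kappa$ because $A_{ij}^2\le|A_{ij}|$. Therefore
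\[
\E[\Delta_i^4\mid z_i]\le3v_i^2+v_i\le4\kappa v_i .
\]
The average of $(s^\top At)^2$ over all sign vectors $s,t$ is $\sum_{i,j}A_{ij}^2$. So this sum is at most $F^2$, and $\E\sum_iv_i\le\E[F^2]$. Inserting \eqref{eq:ci} into \eqref{eq:es} and using $\kappa^2\le\E F$, we obtain
\[
\Var F\le4\kappa\,\E F+\frac2\kappa\E[F^2]\le\frac6\kappa(\E F)^2+\frac2\kappa\Var F .
\]
Rearranging gives $\Var F\le6(\E F)^2/(\kappa-2)$.

\paragraph{The tail.}
If $\kappa<13/\beta$, the last claim holds trivially. Otherwise $\kappa-2\ge11/\beta$, and Chebyshev's inequality gives
\[
\Pr(F<\E F/4)\le\frac{16}9\cdot\frac{6\beta}{11}<\beta .
\]
Outside this event, $n^2L^2\le\E F\le4F$. \qed

\subsection{An upper bound on the mean}

The next proof follows that of Theorem 1.5 in \citet{rudelson07}.

\begin{lemma}\label{lem:mean}
In the setting of Lemma~\ref{lem:tail}, let $\tau_z^2=\E\ip{z_1}{z_1'}^2$. Then $\E F\le n^2L^2+4n^{3/2}\tau_z$.
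\end{lemma}

\begin{proof}
Let $\mathcal M=\{\E[s(z)z]:|s|\le1\}$, where $s$ ranges over measurable functions. For every vector $x$ we have $\sup_{w\in\mathcal M}\ip wx=\E|\ip zx|$. In particular, $\|w\|\le L$ for $w\in\mathcal M$.

Condition on the $z_j'$ and apply (I2) with $\mathcal W=\{\sum_jt_jz_j':t\in\{\pm1\}^n\}$. Since $\max_t\E_z|\ip z{\sum_jt_jz_j'}|=\sup_{w\in\mathcal M}\sum_j|\ip w{z_j'}|$, we get
\[
\E F\le n\,\E\sup_{w\in\mathcal M}\sum_j|\ip w{z_j'}|+2\sum_j\E\Big|\sum_i\xi_i\ip{z_i}{z_j'}\Big| .
\]
The last term is at most $2n^{3/2}\tau_z$ by Cauchy--Schwarz. A second use of (I2), with $\mathcal W=\mathcal M$, gives
\[
\E\sup_{w\in\mathcal M}\sum_j|\ip w{z_j'}|\le nL^2+2\,\E\Big|\sum_j\xi_j\ip z{z_j'}\Big|\le nL^2+2\sqrt n\,\tau_z .\qedhere
\]
\end{proof}

\subsection{Sampling the test points}

Let $\ip f{f'}_N=\frac1N\sum_af(X_a)\cdot f'(X_a)$. Let $\Sigma_N$ be the covariance of $h$ for this inner product, with operator norm $\lambda_N$ and Hilbert--Schmidt norm $\tau_N$. These are functions of the points alone. The last part of the next lemma follows the method of \citet{rudelson99}.

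\begin{lemma}\label{lem:points}
For $N\ge2$ and an absolute constant $C$,
\[
\E\tr\Sigma_N=\epsilon,\qquad \E\tau_N^2\le\tau^2+\epsilon/N,\qquad \E\lambda_N\le2\lambda+C\log N/N .
\]
\end{lemma}

\begin{proof}
Let $\Sigma_x$ be the $K\times K$ covariance matrix of $u(x)$. Its trace is $1-|\tilde h(x)|^2\le1$, and $\E\tr\Sigma_X=\epsilon$. This gives the first claim. Expand $\tau_N^2=\E_{u,u'}\ip u{u'}_N^2$ as an average over ordered pairs of sample indices. A pair of distinct indices contributes $\tau^2$ in expectation. A repeated index contributes $\E\tr(\Sigma_X^2)\le\epsilon$. This gives the second claim.

For the third, regard each coordinate $u_k(x)$ as an element of $L^2(\mathscr H)$, and put $T_x=\sum_ku_k(x)\otimes u_k(x)$. This operator is positive, has finite rank, and has trace at most one. The map $U:w\mapsto\ip uw$ satisfies $U^*U=\Sigma$ and $UU^*=\E T_X$, so $\|\E T_X\|=\lambda$. In the same way, $S=\sum_aT_{X_a}$ has norm $N\lambda_N$. Symmetrization gives
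\[
\E\|S\|\le N\lambda+2\,\E\Big\|\sum_a\xi_aT_{X_a}\Big\| .
\]
Let $p=\lceil\log N\rceil$. Since $T_x^2\preceq T_x$ and $\tr S\le N$,
\[
\tr\Big(\sum_aT_{X_a}^2\Big)^p\le\tr S^p\le N(1+\|S\|)^p .
\]
Given the points, these operators act on a finite-dimensional space. So (I3) gives $\E_\xi\|\sum_a\xi_aT_{X_a}\|\le\sqrt{2ep(1+\|S\|)}$. By Jensen's inequality, $M=\E\|S\|$ satisfies
\[
M\le N\lambda+2\sqrt{2ep(1+M)}\le N\lambda+(1+M)/2+4ep .
\]
Thus $M\le2N\lambda+1+8ep$.
\end{proof}

\subsection{Validity}

Assume $\CACE\le\gamma$, so that $|g|\le\gamma/2$ and $\|r\|^2\le\epsilon+\gamma$. Let $z=(h-h')/\sqrt2$, which satisfies $|z(x)|\le1$ for all $x$. Define
\[
L_N=\sup_{\|f\|_N\le1}\E_z|\ip zf_N|,\qquad w(x)=\E_z\big[\operatorname{sign}(\ip zr)\,z(x)\big].
\]
The function $w$ is not random, and $|w(x)|\le1$. By Jensen's inequality,
\begin{equation}\label{eq:w}
\E|\ip ur|\le\sqrt2\,\E|\ip zr|=\sqrt2\,\ip wr\le\sqrt2\,\|w\|\sqrt{\epsilon+\gamma}.
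\end{equation}
Also $\|w\|_N^2=\E_z[\operatorname{sign}(\ip zr)\ip zw_N]\le L_N\|w\|_N$, so $\|w\|_N\le L_N$.

Put $u_0=h_0-\tilde h$ and $\overline{\Dis}_N(h_0)=1-\ip{h_0}{\tilde h}_N$. Each of the following six statements holds with probability at least $1-\beta$.

\begin{enumerate}
\item $\epsilon\le\epsilon^+$. The average $\frac1n\sum_iD(a_i,a_i')$ has mean $\epsilon$. Conditioning on the points shows that its variance is at most $\epsilon/n+\epsilon/N$. Apply (I5).

\item $\|w\|^2\le2\|w\|_N^2+1/(\beta N)$. This is (I5) for the average of the variables $|w(X_a)|^2\in[0,1]$.

\item $L_N\le2\sqrt\Gamma+13/(\beta n)$. Given the points, $z_i=(a_i-a_i')/\sqrt2$ and $z_j'=(b_j-b_j')/\sqrt2$ are i.i.d.\ copies of $z$, and $A_{ij}=\ip{z_i}{z_j'}_N$. Apply Lemma~\ref{lem:tail}.

\item $|\ip{u_0}r|\le\E|\ip ur|/\beta$. This is Markov's inequality.

\item $|\overline{\Dis}_N(h_0)-\overline{\Dis}(h_0)|\le\sqrt{\epsilon/(\beta N)}$. Given $h_0$, the first quantity averages $N$ i.i.d.\ variables in $[0,1]$ with mean $\overline{\Dis}(h_0)$. So the difference has second moment at most $\epsilon/N$.

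\item $|\bar D-\overline{\Dis}_N(h_0)|\le\sqrt{\ell V/(2n)}+\ell/n$. Apply (I4) with $k=4n$, given $h_0$ and the points.
\end{enumerate}

All six hold together with probability at least $1-\delta$. Statements 2 and 3 then give $\sqrt2\,\|w\|\le\Lambda$. With statements 1 and 4 and \eqref{eq:w}, we get $|\ip{u_0}r|\le\Lambda\sqrt{\epsilon^++\gamma}/\beta$. By \eqref{eq:basic},
\[
\Err(h_0)-\bar D=g-\ip{u_0}r+\big(\overline{\Dis}(h_0)-\overline{\Dis}_N(h_0)\big)+\big(\overline{\Dis}_N(h_0)-\bar D\big).
\]
By statements 1, 5 and 6, its absolute value is at most $\gamma/2+W$.

\subsection{Length}

Here $\lesssim$ hides constants that depend only on $\delta$. Put $\eta=1/n+1/N$ and
\[
G=\min\Big\{\epsilon,\ \E\lambda_N+4\sqrt{(\tau^2+\epsilon/N)/n}\Big\}.
\]
Given the points, $z$ has second moment operator $\Sigma_N$. Hence $L_N^2\le\lambda_N$ and $\tau_z=\tau_N$. We also have $|A_{ij}|\le(\|z_i\|_N^2+\|z_j'\|_N^2)/2$, and the right side has mean $\epsilon$. Together with Lemmas~\ref{lem:mean} and~\ref{lem:points}, these facts give $\E\Gamma\le G$. Similarly, $\E V=\E\ip{h_0}{\Sigma_Nh_0}_N\le\E\lambda_N\le G$. Moreover,
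\[
\E\Lambda^2\lesssim G+n^{-2}+N^{-1},\qquad \E\epsilon^+\lesssim\epsilon+\eta .
\]
Since $G\le\epsilon$, we have $G\le\sqrt{\epsilon G}$ and $\eta G\le\epsilon G+\eta^2$. It follows that
\[
\E\Lambda^2\,\E\epsilon^++\frac{\E\epsilon^+}N+\frac{\E V}n\lesssim\epsilon G+\frac\epsilon N+\eta^2,
\qquad
\sqrt{\gamma\,\E\Lambda^2}\le\gamma+\E\Lambda^2\lesssim\gamma+\sqrt{\epsilon G}+\eta .
\]
Applying Cauchy--Schwarz to the terms of $W$ now gives
\[
\E|I|\lesssim\gamma+\sqrt{\epsilon G}+\sqrt{\epsilon/N}+\eta .
\]
Lemma~\ref{lem:points} and $n\ge m/8$ turn this into the stated bound.

Finally, let $5\le m\le N^{2/3}/\log N$. Then $1/N\le1/m$. If $\epsilon N\ge m\log^2N$, then $\sqrt{\epsilon\log N/N}\le(\epsilon^3/(mN))^{1/4}$. Otherwise, $\epsilon\log N/N\le m\log^3N/N^2\le1/m^2$. In both cases the omitted terms are dominated by the others. \qed

\section{Appendix: Lower Bounds}

\subsection{A family of calibrated instances}\label{app:family}

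We use two classes, written $\pm1$. Fix $\epsilon\in(0,1/2]$, an integer $d\ge1$, a bias $\theta\in[0,1]$ and signs $\alpha\in\{\pm1\}^d$. The instance $P(\epsilon,d,\theta,\alpha)$ is defined as follows.

The input is a point $*$ with probability $1-2\epsilon$. There the label and all predictions are $+1$. Otherwise the input is a uniform pair $(j,\omega)\in\{1,\ldots,d\}\times\{\pm1\}$, with label $\omega\alpha_j$. We call $j$ its \emph{cell}. A run draws a uniform sign $b$ and independent signs $\zeta_1,\ldots,\zeta_d$ of mean $\theta$. It sets $\pi_j=b\alpha_j\zeta_j$ and predicts $\omega\pi_j$ at $(j,\omega)$.

Away from $*$, the ensemble is $(1/2,1/2)$ and the labels are balanced. So the instance is class-wise calibrated, and its mean disagreement is $\epsilon$. We can write $u=\sum_j\pi_j\phi_j$ for fixed orthogonal vectors $\phi_j$ of squared norm $\epsilon/d$. Since $\E\pi\pi^\top=(1-\theta^2)\mathrm{Id}+\theta^2\alpha\alpha^\top$,
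\begin{equation}\label{eq:family}
\|\Sigma\|=\epsilon\Big(\theta^2+\frac{1-\theta^2}d\Big),\qquad
\|\Sigma\|_{\rm HS}^2=\epsilon^2\Big(\theta^4+\frac{1-\theta^4}d\Big).
\end{equation}
With $\bar\zeta=\frac1d\sum_j\zeta_j$, the test error is $\epsilon(1-b\bar\zeta)$. Replacing $\alpha$ by $-\alpha$ changes neither the law of $X$ nor the law of $h$, but it changes the error of this same classifier to $\epsilon(1+b\bar\zeta)$.

\begin{proof}[Proof of Proposition~\ref{prop:point}]
The upper bound is $\ip r{\Sigma r}\le\epsilon\lambda$, by \eqref{eq:basic}. For the converse, take $d\ge\epsilon/\lambda$ and choose $\theta$ so that $\|\Sigma\|=\lambda$ in \eqref{eq:family}. The estimator is the same under $\alpha$ and $-\alpha$, while its two targets differ by $2\epsilon|\bar\zeta|$. The average of its two mean squared errors is thus at least $\epsilon^2\E\bar\zeta^2=\epsilon\lambda$.
\end{proof}

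\paragraph{Sharpness of Theorem~\ref{thm:pair}.}
In this family $\ip u{\tilde h}=0$, so $\sigma=\tau$ and $\ip r{\Sigma r}=\Var\Err(h)=\epsilon\lambda$. By \eqref{eq:exact}, the upper bound holds with equality. Also $\lambda/\sigma\to1$ as $d\to\infty$ with $\theta>0$ fixed, so the form $\sigma^2+\epsilon\sigma$ is sharp too. For the lower bound, take a single input at which the label and the prediction each equal $-1$ with probability $p$. This instance is calibrated, with $\ip ur=0$, $\tau=2p(1-p)$ and $v=p(1-p)(1-2p)^2$. The ratio of the mean squared error to $\sigma^2$ tends to $1/2$ as $p\to0$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Dividing $\epsilon,\tau,\lambda$ by four shrinks the class and changes $R$ by at most a factor of four. So assume $\epsilon\le1/4$. It suffices to show, for each term of $R$, that some instance in the class has $\E|I|$ at least an absolute constant times that term. By the \emph{data} we mean the points and the predictions on them.

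Consider $P(\epsilon,d,\theta,\alpha)$. Validity under both $\alpha$ and $-\alpha$ implies that $I$ contains both numbers $\epsilon(1\pm\bar\zeta)$ with probability at least $0.8$, where $\bar\zeta$ belongs to $h_0$. Chebyshev's inequality gives $\Pr(\bar\zeta<\theta/2)\le4/(\theta^2d)$. Therefore
\begin{equation}\label{eq:long}
\theta^2d\ge40\quad\Longrightarrow\quad\Pr(|I|\ge\epsilon\theta)\ge0.7 .
\end{equation}

\paragraph{The term $\sqrt{\epsilon\lambda}$.}
Take $\theta^2=\lambda/(2\epsilon)$. For large $d$, \eqref{eq:family} gives $\|\Sigma\|\le\|\Sigma\|_{\rm HS}\le\lambda\le\tau$, and \eqref{eq:long} gives $\E|I|\ge0.7\sqrt{\epsilon\lambda/2}$.

\paragraph{The two fourth roots.}
Let $P_0=P(\epsilon,d,0,\mathbf 1)$. Let $Q$ be the average, over uniform $\alpha$, of the laws of the data under $P(\epsilon,d,\theta,\alpha)$. The points have the same law under $P_0$ and $Q$. Condition on them, and let $J$ be the number of occupied cells. The predictions are then equivalent to an $m\times J$ sign matrix $(\pi_{ij})$, which is uniform under $P_0$. The likelihood ratio of $Q$ is
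\[
Z=\E_{\alpha,b}\prod_{i,j}(1+\theta b_i\alpha_j\pi_{ij}).
\]
Let $S_m$ and $S_J$ be independent sums of $m$ and $J$ uniform signs. If $\theta^4mJ<1$, then
\[
\E_{P_0}Z^2=\E\prod_{i,j}(1+\theta^2b_ib_i'\alpha_j\alpha_j')
\le\E e^{\theta^2S_mS_J}\le\E e^{\theta^4mS_J^2/2}\le(1-\theta^4mJ)^{-1/2}.
\]
The last step uses $\E e^{aS_J^2/2}=\E e^{\sqrt a\,BS_J}\le\E e^{aJB^2/2}$, where $B$ is an independent standard Gaussian.

Let $J_0\ge\E J$, and suppose that $\theta=(100mJ_0)^{-1/4}$ is at most one. With probability at least $0.9$ we have $J\le10J_0$. On that event, the conditional total variation distance is at most $\frac12(0.9^{-1/2}-1)^{1/2}<0.12$. So the laws of the data under $P_0$ and $Q$ are within distance $0.22$. Averaging \eqref{eq:long} over $\alpha$, we obtain
\begin{equation}\label{eq:hidden}
\theta^2d\ge40\quad\Longrightarrow\quad\E_{P_0}|I|\ge0.48\,\epsilon\,(100mJ_0)^{-1/4}.
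\end{equation}

First take $J_0=d=\lceil\epsilon^2/\tau^2\rceil\le2\epsilon^2/\tau^2$. Then $P_0$ is in the class, because $\epsilon/\sqrt d\le\tau$ and $\epsilon/d\le\tau^2/\epsilon\le\lambda$. If $d\ge400^2m$, then $\theta^2d=\sqrt{d/m}/10\ge40$, and \eqref{eq:hidden} gives
\[
\E_{P_0}|I|\ge0.48\big(\epsilon^2\tau^2/(200m)\big)^{1/4}.
\]
If $d<400^2m$, then $(\epsilon^2\tau^2/m)^{1/4}\le20\tau\le20\sqrt{\epsilon\lambda}$, which has been covered.

Next take $J_0=2\epsilon N$, the expected number of points other than $*$. If $\epsilon mN\ge1$, then $\theta\le1$. For large $d$, the instance $P_0$ is in the class and \eqref{eq:hidden} gives
\[
\E_{P_0}|I|\ge0.48\big(\epsilon^3/(200mN)\big)^{1/4}.
\]
If $\epsilon mN<1$, then $(\epsilon^3/(mN))^{1/4}\le1/m$, which is covered next.

\paragraph{The remaining terms.}
We compare $P_0$ with an instance $P_1$ that has $\CACE\le\gamma$, and whose data law is within total variation distance $0.3$ of that of $P_0$. Suppose that, for some $\Delta>0$,
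\begin{equation}\label{eq:sep}
P_0\big(\Err(h_0)\le\epsilon+\Delta/3\big)\ge0.9,\qquad
P_1\big(\Err(h_0)\ge\epsilon+2\Delta/3\big)\ge0.9 .
\end{equation}
Validity gives $P_0(\inf I\le\epsilon+\Delta/3)\ge0.8$ and $P_0(\sup I\ge\epsilon+2\Delta/3)\ge0.8-0.3$. Both events occur with probability at least $0.3$, so $\E_{P_0}|I|\ge\Delta/10$.

We use three modifications of $P_0$. In each, \eqref{eq:sep} holds for large $d$, because $\bar\zeta\to0$ in probability and $*$ has mass at least $1/2$ under $P_0$. For large $d$, the instance $P_0$ is also in the class.

\begin{enumerate}
\item If $\gamma>0$, let the label at $*$ be $-1$ with probability $\gamma/2$. Then $\CACE=(1-2\epsilon)\gamma\le\gamma$, and the law of the data is unchanged. We can take $\Delta=\gamma/4$.

\item Let the label at $*$ and the prediction of each run at $*$ independently equal $-1$ with probability $p=1/(10m)$. This instance is calibrated, and the law of the data changes by at most $mp=0.1$. Every run has conditional error at least $p$ at $*$. We can take $\Delta=p/2$.

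\item Let $\Delta=\max\{\sqrt{\epsilon/N},1/N\}/100$, and replace $\epsilon$ by $\epsilon'=\epsilon+\Delta\le0.26$. This instance is calibrated, and only the law of the points changes. Bounding the Kullback--Leibler divergence of each point by its $\chi^2$ divergence, the total divergence is at most
\[
\frac{4N\Delta^2}{2\epsilon'(1-2\epsilon')}\le5N\min\{\Delta^2/\epsilon,\ \Delta\}\le\frac1{20}.
\]
By Pinsker's inequality, the total variation distance is below $0.3$.
\end{enumerate}

These give the terms $\gamma$, $1/m$, $\sqrt{\epsilon/N}$ and $1/N$, which completes the proof. \qed

\end{document}
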